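# Offline Opponent Modeling from Best-Response Logs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline opponent modeling uses logged games to pre-train an agent that adapts to opponents in context. Jing et al. (2024a) proved that their Transformer, TAO, reproduces posterior sampling when the observations in its training data are independent of the opponent policy. Logs of actual play generally violate this condition. We prove an approximate equivalence without it: in every episode, the distance from TAO to posterior sampling with the same belief is controlled by the information that TAO itself collects.

After the training contexts are resampled and weighted, this yields regret $\tilde O(\sqrt{NST\omega}+T\sqrt{\omega/n})$ over $T$ episodes. Here $N$ counts the opponent's observations, $S$ counts its stationary segments, $n$ is the number of logged episodes per opponent, and $\omega$ is logarithmic in the number of opponents and the sizes of the model classes. Each opponent need only be logged against its own best response. No cross-play, simulator or coverage coefficient is required. Lower bounds show that each term is optimal in the worst case, up to powers of $\log T$.

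## 1 Introduction

An agent that faces an unknown opponent must work out how that opponent plays and respond accordingly. In **Offline Opponent Modeling (OOM)**, it prepares from logs in which each of $K$ opponents meets an approximate best response. Jing et al. (2024a) introduced this problem together with **Transformer Against Opponent (TAO)**. TAO reads a *context* of opponent trajectories and predicts the controlled agent's actions along a *query* trajectory.

Their Theorem 3.1 identifies a perfectly trained TAO with **Posterior Sampling in Opponent Modeling (PSOM)**. PSOM draws an opponent from the posterior and plays its best response for one episode. The proof uses two independence conditions:

1. The opponent's observations in the context are independent of its policy.
2. The controlled agent's observations in the query are also independent of that policy (their Eq. (7)).

Their Theorem 3.2 gives convergence against one fixed, previously seen opponent. It has no rate, and the limit is shown to be optimal only if ordinary posterior sampling succeeds.

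Neither independence condition generally holds in the logs, because both players' actions influence later observations. Enforcing the second would require a best response's actions in situations that its log never contains.

We remove both conditions from the data, in three steps. 1) We show that training on logged queries is harmless (Theorem 3.1). The resulting policy differs from PSOM, but it can differ substantially only in episodes that are informative about the opponent. 2) We show that logged contexts can cause linear regret, and repair them using the same logs. This gives finite-time guarantees for control, recognition and distance from PSOM, including against switching opponents (Theorem 3.2 and Corollary 3.3). 3) We prove matching lower bounds (Section 4). **Related work** is discussed in Appendix A.

## 2 Problem Formulation

Consider a finite partially observable stochastic game with episodes of $H$ steps. The controlled agent's trajectory is $y=(o_1,a_1,\dots,o_H,a_H,o_{H+1})$. Its observations include its rewards, and its return is $R(y)\in[0,1]$. A *response* $\rho$ chooses $a_h$ from the history $y_h=(o_1,a_1,\dots,o_h)$. We write $\rho[y]$ for the product of its action probabilities along a prefix $y$.

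An opponent policy $\pi$ chooses an action $b_h$ from $s_h$, the pair consisting of the step $h$ and the opponent's observation. Let $N$ be the number of possible pairs. A complete episode $x$, including hidden states, has law

$$P_{\rho,\pi}(x)=\nu(x)\,\rho[y]\,\ell_\pi(x),\qquad \ell_\pi(x)=\prod_{h=1}^H\pi(b_h\mid s_h),\tag{1}$$

where $\nu$ collects the environment's factors. Write $P^1_{\rho,\pi}$ for the law of $y$, $V(\rho,\pi)$ for the expected return, and $V^*(\pi)=\max_\rho V(\rho,\pi)$.

We use $d_{\rm H}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $\mathrm{TV}^2\le d_{\rm H}^2\le\mathrm{KL}$. Throughout, $K\ge2$, $T\ge3$, $L=\log T$, and $c$ denotes a positive absolute constant.

### 2.1 Best-Response Logs

For each $k\in[K]$, the learner receives a log $\mathcal D_k$ of $n$ independent episodes from $P_{\rho_k,\pi_k}$, where $V(\rho_k,\pi_k)\ge V^*(\pi_k)-\kappa$. The log records both players' trajectories. The environment and the policies are unknown.

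At deployment, the opponent chooses a policy $\bar\pi_t$ before episode $t$, possibly using the past. The agent plays a response $\hat\rho_t$ and afterwards sees the opponent's trajectory. Its regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big[V^*(\bar\pi_t)-V(\hat\rho_t,\bar\pi_t)\big].$$

A model is *consistent* if it outputs the conditional action law of its training distribution at every input of positive probability. As in the theory of Jing et al., contexts consist of observations and actions, and there is no conditioning on a target return.

### 2.2 Rationale behind the Approach

**Why must the contexts change?** An opponent's observations can reveal which response was played. During training, this identifies the opponent. During deployment, it only repeats the model's own guess. The following is an instance of the self-delusion effect of Ortega et al. (2021).

**Proposition 2.1.** *There is a two-step game with $K=2$ and the following property. Draw the context episodes and the query independently from infinite best-response logs, given their labels. Let the labels either share one uniform value or follow any joint law of full support. Then every consistent model has regret at least $T/4$ against one of the two fixed opponents.*

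**Main challenge.** Even with correct contexts, a model trained on logged queries is not PSOM. It revises its choice of response during the episode, and it can reach histories absent from all logs. It might therefore avoid exactly the situations in which PSOM would discover a mistake. We must rule this out without paying a factor at each step.

## 3 TAO without Independence

### 3.1 Offline Stage 1: Hypothesis Construction

A *hypothesis* $i\in\mathcal I$ consists of an opponent policy $f_i$ and a law $M_i$ of query trajectories. Its value is $v_i=\mathbb E_{M_i}R$. A finite set $\mathcal I$ is **$\varepsilon$-valid** if:

- **(V1)** For every $i$ there is a response $\rho_i$ with $\mathrm{TV}(M_i,P^1_{\rho_i,f_i})\le\varepsilon$. The learner need not know $\rho_i$.
- **(V2)** For every $k$ there is $i(k)$ with $f_{i(k)}=\pi_k$ and $V^*(\pi_k)\le v_{i(k)}+\varepsilon$.

With exact policies and query laws, $\mathcal I=[K]$ is $\kappa$-valid.

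For finite logs, take a finite class $\mathcal F$ containing every $\pi_k$ and a finite class $\mathcal G$ containing every $P^1_{\rho_k,\pi_k}$. Put $\omega=\log\big(K(2|\mathcal F|+|\mathcal G|)T\big)$. Let $\hat M_k\in\mathcal G$ maximize the likelihood of the agent's trajectories in $\mathcal D_k$, and let

$$\mathcal F_k=\Big\{f\in\mathcal F:\ \sum_{x\in\mathcal D_k}\log\ell_f(x)\ge\max_{g\in\mathcal F}\sum_{x\in\mathcal D_k}\log\ell_g(x)-\omega\Big\}.\tag{2}$$

For each $k$ and each $f\in\mathcal F_k$, include the hypothesis $(f,\hat M_k)$. Members of $\mathcal F_k$ can disagree completely at observations that log $k$ does not reach.

### 3.2 Offline Stage 2: Response Training with Resampled Contexts

Fix a window size $C$ and a parameter $\eta\in(0,1]$. Generate a training sample as follows.

1. Draw a length $m<C$ and $m$ sequences of opponent observations from any law of full support.
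2. Independently draw $i_1,\dots,i_{m+1}$. The first is uniform on $\mathcal I$. Each later one is redrawn uniformly with probability $1/T$ and otherwise repeats its predecessor.
3. Fill in the opponent's actions in context episode $x_u$ using $f_{i_u}$. Draw the query from $M_{i_{m+1}}$.
4. Weight the log-loss of the query's actions by $\prod_{u\le m}e^{\eta v_{i_u}}\ell_{f_{i_u}}(x_u)^{-1/2}$.

Under the weighted distribution, context episode $u$ contributes the factor $e^{\eta v_{i_u}}\ell_{f_{i_u}}(x_u)^{1/2}$. Summing out $i_1,\dots,i_m$ in order shows that the conditional law $q$ of $i_{m+1}$ is obtained from the uniform law by iterating

$$F(q,x)_i=\Big(1-\frac1T\Big)\frac{q_ie^{\eta v_i}\ell_{f_i}(x)^{1/2}}{\sum_jq_je^{\eta v_j}\ell_{f_j}(x)^{1/2}}+\frac1{T|\mathcal I|}.\tag{3}$$

Given the context, the query has law $M_q=\sum_iq_iM_i$. A consistent model therefore plays

$$\bar\rho_q(a\mid y_h)=M_q(y_ha)/M_q(y_h).\tag{4}$$

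Where the denominator vanishes, its behavior is arbitrary. All our results hold for every such choice.

The **plain version** uses one uniform hypothesis for the whole sample, no weights, and the entire history as context. Then (4) holds with the ordinary posterior $q_i\propto\prod_u\ell_{f_i}(x_u)$. For $\mathcal I=[K]$, this is the setting of Jing et al. with their second independence condition deleted.

### 3.3 Deployment Stage: In-context Adaptation

The window collects the opponent's trajectories and is emptied every $C$ episodes. A trajectory with zero likelihood under every hypothesis is discarded, and we then set $F(q,x)=q$. Let $q_t$ be the belief determined by the window before episode $t$.

To allow unseen opponents and imperfect training, attach to episode $t$ any label $k_t\in[K]$ determined before it starts. Set

$$S=1+\sum_{t=2}^T\mathbf 1\{k_t\ne k_{t-1}\},\qquad \delta_t=\sup_\rho d_{\rm H}(P_{\rho,\bar\pi_t},P_{\rho,\pi_{k_t}})+d_{\rm H}(P_{\hat\rho_t,\bar\pi_t},P_{\bar\rho_{q_t},\bar\pi_t}).$$

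For a consistent model and $\bar\pi_t=\pi_{k_t}$, we have $\delta_t=0$.

### 3.4 Theoretical Analysis

PSOM with belief $q$ draws $i\sim q$ and follows $\rho_i$. By (1), it has the same episode law as the response $\rho_q^\circ$ defined by $\rho_q^\circ[y]=\sum_iq_i\rho_i[y]$. Define

$$v_q=\sum_iq_iv_i,\qquad G(q,\pi)=\sum_iq_i\,d_{\rm H}^2(P_{\bar\rho_q,f_i},P_{\bar\rho_q,\pi}).$$

Thus $G$ measures how well *TAO's own episode* separates the hypotheses it believes from the opponent $\pi$.

**Theorem 3.1** (Approximate equivalence of TAO and PSOM). *Assume (V1). For any belief $q$ and any opponent policy $\pi$, let $\Gamma=\min\{1,\sqrt{NG(q,\pi)}+\varepsilon\}$. Then*

$$\mathrm{TV}(P_{\bar\rho_q,\pi},P_{\rho^\circ_q,\pi})+|V(\bar\rho_q,\pi)-v_q|\le c\,\Gamma\log(e/\Gamma).$$

The right side is read as zero when $\Gamma=0$. The bound does not involve the hidden states, the action sets or the agent's observations, and the horizon enters only through $N$. The proof is in Appendix B.1.

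Next we combine the errors in control, equivalence and recognition. With $G_t=G(q_t,\pi_{k_t})$, put

$$\mathcal E_T=\mathrm{Reg}_T+\mathbb E\sum_{t=1}^T\mathrm{TV}(P_{\hat\rho_t,\bar\pi_t},P_{\rho^\circ_{q_t},\bar\pi_t})+\mathbb E\sum_{t=1}^T\sqrt{NG_t}.$$

All three terms are nonnegative.

**Theorem 3.2** (Finite-time convergence). *Let $\mathcal I$ be $\varepsilon$-valid.*

*(a) Suppose $\mathcal I=[K]$ with $i(k)=k$, and a fixed opponent is drawn uniformly from $\pi_1,\dots,\pi_K$. A consistent model for the plain version satisfies*

$$\mathcal E_T\le cL\big(\sqrt{NT\log K}+\varepsilon T\big).$$

*(b) Let $\lambda=\log(|\mathcal I|T)$ and $B\ge1$, and suppose $\eta=\sqrt{\lambda B/(L^2NT)}\le1$. Against every adaptive opponent with $\mathbb E[S+T/C+\sum_t\delta_t^2]\le B$, the weighted version satisfies*

$$\mathcal E_T\le cL\big(\sqrt{NBT\lambda}+\varepsilon T\big).$$

**Corollary 3.3** (Guarantee from the logs). *Build $\mathcal I$ by (2). Suppose the model is consistent, and the opponent uses $\pi_1,\dots,\pi_K$ in at most $S$ adaptively chosen segments. Take $C\ge T/S$, and take $\eta$ as above with $B=2S$, capped at $1$. In expectation over the logs and the deployment,*

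$$\mathrm{Reg}_T\le cL\Big(\sqrt{NST\omega}+T\sqrt{\omega/n}+\kappa T\Big).$$

Proofs are in Appendices B.2 and B.3. Intuitively, no coverage is needed because a hypothesis only has to predict the outcome of its own response. If that prediction fails, Theorem 3.1 ensures that TAO collects evidence of the failure.

## 4 Optimality

The following bounds hold for every algorithm, with $\kappa=0$. Their proofs are in Appendix B.5.

**Question 1.** *Can the online term be reduced?*

**Theorem 4.1.** *Let $N\ge9$, $K=(N-1)m$ with $m\ge1$, and $1\le S\le T$. There is a game with $K$ opponent policies in which every algorithm, even one that knows the game and the policies, has*

$$\mathrm{Reg}_T\ge c\min\big\{T,\sqrt{NST\log(m+1)}\big\}$$

*against some fixed sequence of opponents with at most $S$ segments.*

**Question 2.** *Can the offline term be reduced?*

**Theorem 4.2.** *Let $K\ge16T^2$ and $n\ge1$. There is a family of instances with $N=S=1$ and common classes of sizes $|\mathcal F|=K+1$ and $|\mathcal G|=2K$, on one of which any given algorithm has*

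$$\mathrm{Reg}_T\ge cT\min\big\{1,\sqrt{\log K/n}\big\}.$$

In both families one can take $\omega=O(\log(KT))$. Also $\log K\le\log(m+1)+L$ when $N\le T$. Each lower bound therefore matches the corresponding term of Corollary 3.3, capped at $T$, up to powers of $L$.

## 5 Concluding Remarks

The two independence conditions behind TAO's theory play different roles. The condition on queries can be deleted, with exact equivalence replaced by an approximation whose average error vanishes. The condition on contexts cannot simply be deleted, but it can be restored from best-response logs alone. Together these facts give OOM a finite-sample guarantee with nearly optimal online and offline terms. **Limitations** are stated in Appendix C.

## A Related Work

**Supervised pre-training.** The equivalence theorem of Jing et al. (2024a) adapts that of Lee et al. (2023), which assumes compliant contexts and labels task-independent query states with optimal actions. Jing et al. (2024b) give further recognition results and add search.

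Lin et al. (2024) prove finite-sample bounds involving a distribution ratio between the expert and the logging algorithm. Chen et al. (2025) obtain square-root switching regret plus an imitation term that also involves a distribution ratio. Such ratios can be infinite for best-response logs. Those two papers also construct Transformer weights, which we do not. To our knowledge, Theorem 3.1 and the coverage-free guarantee of Corollary 3.3 are new.

**Confounded imitation.** Ortega et al. (2021) and Swamy et al. (2022) explain how a cloned policy can mistake its own actions for evidence. Theorem 3.1 bounds the consequences within an episode when the hidden variable is an opponent whose trajectory is revealed afterwards.

**Non-stationary learning.** Hong et al. (2020) and Min and Russo (2023) prove Bayesian bounds for Thompson sampling in changing environments. DiGiovanni and Tewari (2021) combine it with change detection against switching opponents. Wei and Luo (2021) give a general online reduction. The $\sqrt{ST}$ rate itself is therefore familiar.

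**Techniques.** We use the following known ideas.

- Optimistic weighting and tempering come from Zhang (2022) and Agarwal and Zhang (2022). The mixing step in (3) is fixed share (Herbster and Warmuth, 1998).
- The sets (2) are standard likelihood confidence sets, as in Liu et al. (2022).
- The Cauchy–Schwarz step in B.1 follows decoupling and coverability arguments (Zhang, 2022; Xie et al., 2023). Lemma B.1 is a standard type of Hellinger-process estimate.
- Theorem 3.2(a) uses the information accounting of Russo and Van Roy (2016). Inequality (9) is related to the comparisons of Birgé and Massart (1998).
- Theorem 4.1 embeds the grouped-feedback bandit of Chen et al. (2024) in a game.

## B Detailed Theoretical Analysis

### B.1 Proof of Theorem 3.1

We use three lemmas. For a law $\mu$ of agent trajectories, $\mu(y)$ denotes the probability of a prefix and $\rho_\mu(a\mid y_h)=\mu(y_ha)/\mu(y_h)$.

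**Lemma B.1.** *For any $\rho,f,\pi$, let $e(s)=\frac12d_{\rm H}^2(f(\cdot\mid s),\pi(\cdot\mid s))$. Then*

$$\mathbb E_{P_{\rho,\pi}}\min\Big\{1,\sum_he(s_h)\Big\}\le2d_{\rm H}^2(P_{\rho,f},P_{\rho,\pi}).$$

*Proof.* Write $J$ for the minimum, $d^2$ for the squared distance, and $U=\sqrt{\ell_f/\ell_\pi}$. The $h$-th factor of $U$ has conditional mean $1-e(s_h)\le\exp(-e(s_h))$. Hence

$$\mathbb E[U(1+J)]\le\mathbb E\Big[U\exp\sum_he(s_h)\Big]\le1.$$

Since $\mathbb EU=1-d^2/2$, we get $\mathbb E[UJ]\le d^2/2$. Also

$$\mathbb E[(1-U)J]\le\tfrac12\mathbb E(1-U)^2+\tfrac12\mathbb EJ^2\le\tfrac12d^2+\tfrac12\mathbb EJ.$$

Add the two bounds and rearrange. ∎

The second lemma is the main step. Its factor $1/2$ will let us absorb the errors that TAO fails to observe.

**Lemma B.2.** *Let $Q$ be the law of an agent trajectory that may be killed immediately before any observation. Let $u(y)$ be its probability of reaching a prefix $y$, and suppose it is killed with probability at most $\beta$. Let $M,P$ be trajectory laws with $u\le M$ and $u\le P$ on every prefix. Then, with $z=8e^5$,*

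$$Q\big(\text{some reached history }y_h\text{ has }\rho_P[y_h]>z\rho_M[y_h]\big)\le\beta/2.$$

*Proof.* Fix $\mu\in\{M,P\}$ and put $D(a,b)=a\log(a/b)-a+b\ge0$. This function is jointly convex and homogeneous, hence subadditive. On $0\le a\le b$ it is decreasing in $a$ and at most $b-a$.

Consider the sum of $D(u(y),\mu(y))$ over prefixes of a given length. Appending an observation cannot decrease it, because

$$\sum_oD(u(yo),\mu(yo))\ge D\Big(\sum_ou(yo),\mu(y)\Big)\ge D(u(y),\mu(y)).$$

Appending an action conserves both masses. It increases the sum by exactly $\sum_{y_h}u(y_h)\,\mathrm{KL}(\rho_u(\cdot\mid y_h)\,\|\,\rho_\mu(\cdot\mid y_h))$, where $\rho_u(a\mid y_h)=u(y_ha)/u(y_h)$. For complete trajectories the sum is at most $\beta$. Thus

$$\sum_h\sum_{y_h}u(y_h)\,\mathrm{KL}\big(\rho_u(\cdot\mid y_h)\,\|\,\rho_\mu(\cdot\mid y_h)\big)\le\beta.\tag{5}$$

Let $Q_\mu$ keep the observation and killing kernels of $Q$ but choose actions by $\rho_\mu$. It is killed if it leaves the support of $u$. By the chain rule, (5) says $\mathrm{KL}(Q\|Q_\mu)\le\beta$. On the support of $u$,

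$$r_\mu(y):=Q_\mu(y)/Q(y)=\rho_\mu[y]/\rho_u[y].$$

For any event $A$ with $Q(A)>0$, data processing and $D\ge0$ give

$$Q(A)\,\varphi\big(Q_\mu(A)/Q(A)\big)=D(Q(A),Q_\mu(A))\le\beta,\qquad\varphi(r)=r-1-\log r.$$

We have $\varphi(r)\ge4$ when $r\le e^{-5}$ or $r\ge8$.

Let $A$ be the event of reaching a history in the support of $u$ with $r_M\le e^{-5}$. Summing over the first such history gives $Q_M(A)\le e^{-5}Q(A)$, so $Q(A)\le\beta/4$. In the same way, a history with $r_P\ge8$ is reached with $Q$-probability at most $\beta/4$. Outside these two events, $\rho_P[y_h]/\rho_M[y_h]=r_P(y_h)/r_M(y_h)\le z$ at every reached history. ∎

**Lemma B.3.** *Suppose $\mathrm{TV}(P^1_{\rho,\pi},M)\le\beta\le1$, and let $\bar\rho$ agree with $\rho_M$ wherever the latter is defined. Then*

$$\mathrm{TV}(P_{\bar\rho,\pi},P_{\rho,\pi})\le42\beta\log(e/\beta).$$

*Proof.* We use the inequality of Burkholder (1979). If $(X_j)_{j\le m}$ is a martingale with $X_0=0$, and $\xi_j\in[-1,1]$ is predictable, then

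$$\Pr\Big(\max_{j\le m}\Big|\sum_{r\le j}\xi_r(X_r-X_{r-1})\Big|\ge w\Big)\le2\,\mathbb E|X_m|/w.$$

Reveal the $m=2H+1$ symbols of $y\sim P:=P^1_{\rho,\pi}$ one at a time. For the prefix $y'$ of length $j$, put $Z_j=M(y')/P(y')$ and $W_j=\bar\rho[y']/\rho[y']$. By (1), the distance to be bounded equals $\mathbb E(1-W_m)^+$.

The process $Z$ is a nonnegative supermartingale. Write its Doob decomposition as $Z_j-1=X_j-A_j$, with $A$ nondecreasing and $X_0=A_0=0$. Then $\mathbb EA_m=1-\mathbb EZ_m\le\beta$, and

$$\mathbb E|X_m|\le\mathbb E|Z_m-1|+1-\mathbb EZ_m=2\,\mathbb E(1-Z_m)^+\le2\beta.$$

The event of reaching a prefix with $M<P/2$ has $M$-probability at most half its $P$-probability. Hence $P(\min_jZ_j<1/2)\le2\beta$.

Let $\sigma$ be the first time that $Z_j<1/2$ or $W_j>2$. Up to this time, $W$ is unchanged at observations and is multiplied by $Z_j/Z_{j-1}$ at actions. Therefore

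$$W_{j\wedge\sigma}-1=\sum_{r\le j}\xi_r(Z_r-Z_{r-1}),$$

where $\xi_r=W_{r-1}/Z_{r-1}$ at action times $r\le\sigma$, and $\xi_r=0$ otherwise. These coefficients are predictable and lie in $[0,4]$. Apply Burkholder's inequality to the $X$ part and Markov's inequality to the $A$ part, each at level $w/2$. This gives

$$P\big(\max_j|W_{j\wedge\sigma}-1|\ge w\big)\le32\beta/w+8\beta/w.$$

Let $w\le1$. If this event fails and $\min_jZ_j\ge1/2$, then the process never stops and $|W_m-1|<w$. Thus $P(1-W_m\ge w)\le42\min\{1,\beta/w\}$. Integrate over $w\in(0,1)$. ∎

*Proof of Theorem 3.1.* Abbreviate $\bar P=P_{\bar\rho_q,\pi}$, $P^\circ=P_{\rho_q^\circ,\pi}$ and $G=G(q,\pi)$.

**Step 1: coupling.** Draw $i\sim q$ and run $\rho_i$ in two episodes, one against $f_i$ and one against $\pi$. While they agree, share the randomness of the agent and the environment, and couple the opponent's actions maximally. These actions differ at $s$ with conditional probability

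$$t_i(s)=\mathrm{TV}(f_i(\cdot\mid s),\pi(\cdot\mid s)).$$

Let $\tau\in[H]\cup\{\infty\}$ be the first step at which they differ, after which the episodes continue independently. Let $p=\Pr(\tau<\infty)$, and call the two agent trajectories $Y^f$ and $Y^\pi$.

By (V1), we can adjoin $Y\sim M_q$ with $\Pr(Y\ne Y^f)\le\varepsilon$. In particular,

$$\mathrm{TV}(M_q,P^1_{\rho^\circ_q,\pi})\le p+\varepsilon.\tag{6}$$

**Step 2: most first disagreements occur where TAO goes.** Call a history $y_h$ *covered* if $\rho^\circ_q[y_h]\le z\bar\rho_q[y_h]$. Kill $Y$ before its first observation if $Y\ne Y^f$. Otherwise, if $\tau<\infty$, kill it before observation $\tau+1$.

Every surviving prefix is a prefix of both $Y$ and $Y^\pi$. Lemma B.2 therefore applies with $M=M_q$, $P=P^1_{\rho^\circ_q,\pi}$ and $\beta=p+\varepsilon$. If $Y=Y^f$ and $\tau=h$, the killed trajectory reaches $Y_h^\pi$. Consequently,

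$$p\le\varepsilon+\frac{p+\varepsilon}2+\sum_iq_i\sum_sd_i(s)t_i(s),\tag{7}$$

where, for a pair $s$ belonging to step $h$,

$$d_i(s)=\Pr(\tau\ge h,\ s_h=s,\ Y_h^\pi\text{ is covered}\mid i).$$

**Step 3: covered disagreements give information.** Let $\bar d(s)$ be the probability of visiting $s$ under $\bar P$. By (1), applied to episode prefixes,

$$\sum_iq_id_i(s)\le P^\circ(s_h=s,\ y_h\text{ is covered})\le z\bar d(s).$$

Pairs with $\bar d(s)=0$ thus contribute nothing to (7). Cauchy–Schwarz over the remaining pairs gives

$$\Big(\sum_{i,s}q_id_i(s)t_i(s)\Big)^2\le\Big(\sum_{i,s}\frac{q_id_i(s)}{\bar d(s)}\Big)\Big(\sum_{i,s}q_i\bar d(s)d_i(s)t_i(s)^2\Big)\le zN\sum_iq_i\,\mathbb E_{\bar P}\sum_hd_i(s_h)t_i(s_h)^2.$$

A first disagreement happens at most once, so $\sum_sd_i(s)t_i(s)\le1$. The pairs $s_1,\dots,s_H$ are distinct, and $d_i,t_i\le1$. Hence

$$\sum_hd_i(s_h)t_i(s_h)^2\le\min\Big\{1,\sum_ht_i(s_h)^2\Big\}.$$

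In Lemma B.1 with $f=f_i$, we have $t_i(s)^2\le2e(s)$. The squared sum is therefore at most $4zNG$. Solving (7) yields

$$p+\varepsilon\le4\varepsilon+4\sqrt{zNG}.$$

**Step 4: conclusion.** The distance in (6) is now at most $\min\{1,140\,\Gamma\}$. Lemma B.3 gives $\mathrm{TV}(\bar P,P^\circ)\le c\,\Gamma\log(e/\Gamma)$. Since $v_q=\mathbb E_{M_q}R$ and $R\in[0,1]$, the value error is at most the sum of these two distances. ∎

### B.2 Proof of Theorem 3.2

Write $j_t=i(k_t)$. We have $\Gamma\log(e/\Gamma)\le L\Gamma+1/T$. Replacing the deployed pair $(\hat\rho_t,\bar\pi_t)$ by $(\bar\rho_{q_t},\pi_{k_t})$ changes the episode's regret and its distance from PSOM by at most $2\delta_t$ each. Theorem 3.1 and (V2) therefore give, for an absolute constant $c_1$,

$$\mathcal E_T\le\mathbb E\sum_t\Big[v_{j_t}-v_{q_t}+c_1\big(L\sqrt{NG_t}+L\varepsilon+\delta_t+1/T\big)\Big].\tag{8}$$

**Part (a).** By (1), $q_t$ is the posterior of the opponent given all earlier complete episodes. Hence $\mathbb E[v_{j_t}-v_{q_t}]=0$.

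Condition on those episodes, and write $q=q_t$, $P_k=P_{\bar\rho_q,\pi_k}$ and $P=\sum_kq_kP_k$. The conditional mean of $G_t$ is

$$\sum_{j,k}q_jq_kd_{\rm H}^2(P_j,P_k)\le2\sum_kq_kd_{\rm H}^2(P_k,P)\le2\sum_kq_k\mathrm{KL}(P_k\|P).$$

The first inequality holds because the left side is twice the variance of the vector $\sqrt{P_k}$. The last sum is the mutual information between the opponent and the next episode. By the chain rule, $\mathbb E\sum_tG_t\le2\log K$. Apply Cauchy–Schwarz in (8), with $\delta_t=0$.

**Part (b).** For $a,b\ge0$ and $w\le\lambda$,

$$aw\le b(e^w-1)+(\lambda+2)(\sqrt a-\sqrt b)^2.\tag{9}$$

It suffices to prove this with $g=2+\max\{w,0\}$ in place of $\lambda+2$. As a quadratic form in $(\sqrt a,\sqrt b)$, the claim reduces to $(g-w)(g+e^w-1)\ge g^2$. For $w\ge0$, this is $e^w\ge1+w+w^2/2$. For $w\le0$, it is $(2-w)(1+e^w)\ge4$, whose left side is nonincreasing and equals $4$ at zero.

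Condition on everything determined before episode $t$, and write $q=q_t$ and $j=j_t$. Let $\Phi_j(q)=\log(1/q_j)$. It lies in $[0,\lambda]$ for every belief that occurs. Define

$$w(x)=\Phi_j(F(q,x))-\Phi_j(q)+\log(1-1/T)\le\lambda.$$

On the support of $P=P_{\bar\rho_q,f_j}$, the update (3) gives

$$e^{w(x)}\le\sum_iq_ie^{\eta(v_i-v_j)}\sqrt{\ell_{f_i}(x)/\ell_{f_j}(x)}.$$

The square root has $P$-mean $1-\frac12d_{\rm H}^2(P_{\bar\rho_q,f_i},P)$. Using $1/3\le e^r\le1+r+r^2$ for $|r|\le1$, we obtain

$$\mathbb E_Pe^w-1\le\eta(v_q-v_j)+\eta^2-G_t/6.$$

The actual episode law $Q=P_{\hat\rho_t,\bar\pi_t}$ satisfies $d_{\rm H}(Q,P)\le\delta_t$. Summing (9) with $a=Q(x)$ and $b=P(x)$ gives

$$\eta(v_j-v_q)+\frac{G_t}6\le\mathbb E_Q\big[\Phi_j(q)-\Phi_j(F(q,x))\big]+\frac2T+\eta^2+(\lambda+2)\delta_t^2.$$

On each sample path, the potential differences telescope between changes of label and clearings of the window. There are at most $S+T/C$ such intervals, and each contributes at most $\lambda$. Since $\lambda,B\ge1$,

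$$\mathbb E\sum_t\Big[v_{j_t}-v_{q_t}+\frac{G_t}{6\eta}\Big]\le\frac{5\lambda B}\eta+\eta T.\tag{10}$$

Finally, $c_1L\sqrt{NG_t}\le G_t/(6\eta)+\frac32c_1^2\eta L^2N$ and $\mathbb E\sum_t\delta_t\le\sqrt{TB}$. Combining (8) and (10),

$$\mathcal E_T\le c\big(\lambda B/\eta+\eta L^2NT+L\varepsilon T+\sqrt{TB}\big).$$

Substitute the value of $\eta$. ∎

### B.3 Proof of Corollary 3.3

Fix $k$ and $f\in\mathcal F$. Let $U=\prod_{x\in\mathcal D_k}\ell_f(x)/\ell_{\pi_k}(x)$ and $d=d_{\rm H}(P_{\rho_k,f},P_{\rho_k,\pi_k})$. By (1), $\mathbb EU\le1$ and $\mathbb E\sqrt U\le e^{-nd^2/2}$. By Markov's inequality, each of

$$\log U\le\omega,\qquad nd^2\le2\omega-\log U$$

fails with probability at most $e^{-\omega}$. The second inequality also applies to each member of $\mathcal G$, using its likelihood ratio against $P^1_{\rho_k,\pi_k}$. With probability at least $1-1/T$, all these inequalities hold simultaneously.

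On this event, the first inequality gives $\pi_k\in\mathcal F_k$. Every $f\in\mathcal F_k$ has $\log U\ge-\omega$, and hence $d^2\le3\omega/n$. The maximizer $\hat M_k$ has likelihood ratio at least one, so $d_{\rm H}^2(\hat M_k,P^1_{\rho_k,\pi_k})\le2\omega/n$.

Assign the response $\rho_k$ to every hypothesis built from log $k$. Then $\mathcal I$ is $\varepsilon$-valid with $\varepsilon=\kappa+4\sqrt{\omega/n}$, and $\lambda\le\omega$. Apply Theorem 3.2(b) conditionally on the logs. If the cap on $\eta$ is active, the claimed bound exceeds $T$. The exceptional event contributes at most $1$. ∎

### B.4 Proof of Proposition 2.1

The agent chooses $a\in\{1,2\}$. The opponent then observes $a$ and chooses a bit, which is the agent's return. Under $\pi_k$, the bit has mean $3/4$ if $a=k$ and $1/4$ otherwise. The best response to $\pi_k$ is $a=k$.

In log $k$, the opponent always observes $k$ and its bit has mean $3/4$. The context's observations therefore reveal its labels, and its bits are independent of all labels. A consistent model ignores the bits.

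Every context met at deployment has positive training probability. This is immediate for labels of full support. For equal labels, it holds because the model repeats its first action.

The agent's action sequence consequently has the same law against both opponents. Each action costs $1/2$ against exactly one of them, so the two regrets sum to $T/2$. ∎

### B.5 Proofs of the Lower Bounds

*Proof of Theorem 4.1.* Put $N'=N-1\ge8$, $E=\lfloor T/S\rfloor$ and

$$\Delta=\min\Big\{\tfrac12,\ \tfrac14\sqrt{N'\log(m+1)/E}\Big\}.$$

At step one, the agent chooses $(s,i)\in[N']\times[m]$. At step two, the opponent observes only $s$ and chooses $b\in\{0,1\}^m$. The return is $b_i$. Opponent policy $(s,i)$ uses independent fair bits, except that bit $i$ has mean $1/2+\Delta$ at observation $s$.

Draw a uniform policy independently for each of $S$ blocks of length $E$, and keep the last one for any remaining episodes. Fix a block and condition on its past. Let $n_0=\lfloor4E/N'\rfloor\le E/2$, and let $A_s$ be the event that the agent chooses group $s$ at most $n_0$ times. If all bits are fair, Markov's inequality shows that $\Pr(A_s)$ averages at least $3/4$ over $s$.

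Generate the replies for each group in advance. The event $A_s$ depends on those for group $s$ only through the first $n_0$. Under policy $(s,i)$ with $i$ uniform, their $\chi^2$-divergence from fair replies is

$$\frac{(1+4\Delta^2)^{n_0}-1}m\le1.$$

The total variation distance is thus at most $1/2$. So with probability at least $1/4$, the agent misses the correct group in at least $E/2$ episodes. Each block costs at least $\Delta E/8$ in expectation. Sum over the blocks, use $E\ge T/(2S)$, and fix a sequence whose regret is at least the average. ∎

*Proof of Theorem 4.2.* Let $\Delta=\min\{1/4,\sqrt{\log K/(12n)}\}$. In a single step, the agent chooses $i\in[K]$ and the opponent chooses $b\in\{0,1\}^K$. The agent's own observation is its reward. In instance $j\in[K]$, the reward is Bernoulli with mean

$$\tfrac14+\tfrac12b_i+\tfrac\Delta4\mathbf 1\{i=j\}.$$

For $k\ne j$, policy $\pi_k$ uses independent fair bits except that bit $k$ has mean $1/2+\Delta$. Policy $\pi_j$ uses only fair bits. Action $k$ is then the best response to $\pi_k$ for every $k$. Across all instances there are $K+1$ opponent policies and $2K$ query laws. Deploy $\pi_j$, against which every action other than $j$ costs $\Delta/4$.

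Compare with a reference experiment $\mathbb P_0$ in which no action has a bonus, every log $k$ has bit $k$ biased, and the deployed opponent is fair. Only log $j$ has a different law in instance $j$. Its likelihood ratio $U_j$ satisfies

$$\mathbb E_0U_j^2=\Big(\frac{1+\Delta^2/3}{1-4\Delta^2}\Big)^n\le e^{6n\Delta^2}\le\sqrt K.$$

Let $A_j$ be the event that the agent ever plays $j$. Given the logs, the two deployments agree until this first happens. Therefore

$$\mathbb P_j(A_j)=\mathbb E_0[U_j\mathbf 1_{A_j}]\le K^{1/4}\sqrt{\mathbb P_0(A_j)}.$$

Since $\sum_j\mathbb P_0(A_j)\le T$, the average of the right side is at most $\sqrt{T/\sqrt K}\le1/2$. Some instance thus has regret at least $\Delta T/8$. ∎

## C Limitations and Future Work

1. The results are statistical. Corollary 3.3 keeps the consistency assumption of Jing et al., now for a training distribution generated from finite logs. Theorem 3.2(b) measures departures from it at deployment. We do not bound the computation or the number of synthetic samples needed.
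2. The classes $\mathcal F$ and $\mathcal G$ must contain the truth, and $N$ must be finite. Unseen opponents are covered through their distance from the logged ones.
3. The choice of $\eta$ uses an upper bound on the number of segments.
4. The lower bounds leave powers of $\log T$ open. Theorem 4.2 concerns large $K$; for small $K$, trying all the responses online can reduce the dependence on $n$.
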